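# Negative Weights, Lattices and Optimal Kernel Cubature over Hyperspheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel cubature allows weights of either sign, whereas quasi-Monte Carlo rules, designs and minimal energy points use positive ones. We show that the difference persists when the nodes are chosen optimally. Let $d\in\{7,8,9\}$ or $d\ge14$, and consider a Matérn or $\mathcal F$ kernel of sufficiently high smoothness on $\mathbb S^d$. For large $n$, the best rule with $n$ nodes and real weights has smaller discrepancy than every rule with $\gamma_dn$ nodes and nonnegative weights, where $\gamma_d>1$. In high dimensions one may take $\gamma_d=(5/4)^d$. In particular, lattice rules are not asymptotically optimal for these Sobolev spaces, not even those built on the universally optimal $E_8$ and Leech lattices. The better rules place a small cluster of nodes at each lattice point. In the opposite direction, we prove that the sharp configurations of Cohn and Kumar remain exactly optimal when arbitrary real weights are allowed.

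## 1 Introduction

This paper is concerned with the signs of the weights in the best cubature rules over the hypersphere $\mathbb S^d\subset\mathbb R^{d+1}$. Let $K$ be a kernel with native space $\mathcal N_K$, and let $P$ be a probability distribution. The smallest kernel discrepancy attainable with $n$ nodes is
$$
D_n=\inf_{x_i\in\mathbb S^d,\ w_i\in\mathbb R}\ \sup_{\|f\|_{\mathcal N_K}\le1}\Big|\sum_{i=1}^nw_if(x_i)-\int f\,\mathrm dP\Big|.
$$
Write $D_n^+$ for the same infimum under the constraint $w_i\ge0$. Negative weights are commonly regarded as a symptom of badly placed nodes. Do they still bring anything once the nodes are placed as well as possible? We show that they do, and that the saving in nodes can be exponential in the dimension.

### 1.1 Motivation: Weights, Lattices and Packings

Hubbert, Porcu, Oates and Girolami (2022) identified the native spaces of several parametric kernels on $\mathbb S^d$ as Sobolev spaces $W_2^\beta(\mathbb S^d)$. This fixes the order $n^{-\beta/d}$ of $D_n$. The order does not distinguish kernel cubature from simpler methods, because for uniform $P$ it is already attained with equal weights (Brauchart et al., 2014). Any advantage has to appear in the leading constant.

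The classical candidate for that constant comes from lattices. Sobolev showed that the error of a lattice rule is governed by the Epstein zeta function of the dual lattice, so that high smoothness leads to the sphere packing problem (Sobolev and Vaskevich, 1997). Stein (1995) studied locally lattice designs in the plane and conjectured that the best of them are asymptotically optimal among all cubature rules.

Work on energy minimisation supports this picture. Cohn and Kumar (2007) proved that sharp configurations on spheres minimise every completely monotonic energy. Cohn et al. (2022) proved the same for the $E_8$ and Leech lattices, and a recent preprint treats the triangular lattice (OpenAI, 2026). The linear programming bounds behind these results accommodate positive weights (see Borodachov et al., 2024), but their proofs break down when signs vary.

Positivity of kernel cubature weights is examined by Karvonen, Kanagawa and Särkkä (2019). Novak and Woźniakowski (2010, Open Problem 45) ask in which reproducing kernel Hilbert spaces nonnegative weights are optimal. Neumayer, Schäfer and Ullrich (2026) give a partial answer, and note that a gap for individual spaces is not excluded. For polynomial exactness of fixed degree, Dillon (2025) constructs signed designs of optimal order in $d$. We know of no earlier result showing that real weights improve the leading constant for a Sobolev space.

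### 1.2 Contribution

**Negative Weights Save Nodes.** Theorem 5.1 is the main result. For $d\in\{7,8,9\}$ or $d\ge14$, and sufficiently high smoothness, $D_n<D^+_{\lceil\gamma_dn\rceil}$ for all large $n$. One may take any $\gamma_8<8/5$, $\gamma_{24}=23$, and $\gamma_d=(5/4)^d$ for large $d$. The result holds for every smooth positive target density, and also for Stein discrepancies.

**Lattice Rules Are Not Optimal.** It follows that the $d$-dimensional form of Stein's conjecture is false. It fails in dimensions $8$ and $24$, where universal optimality gives the strongest reason to expect it. The conjecture in its original dimension, $d=2$, is not decided here.

**Exactly Optimal Rules.** Theorem 5.2 extends the theorem of Cohn and Kumar on sharp configurations to real weights. On $\mathbb S^7$, for example, negative weights are useless at $n=240$, although for smooth kernels they are necessary at every large $n$.

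Section 2 collects notation and known results. Section 3 reduces the problem on the hypersphere to a periodic one. Section 4 bounds the periodic constants and contains the construction. Section 5 states the two theorems, and Section 6 discusses what remains open. The longer proofs are in the Appendix.

## 2 Background

### 2.1 Harmonic Analysis on Spheres

Let $d\ge2$, and let $K$ be a geodesically isotropic kernel with spherical Fourier coefficients $\widehat\psi_\ell$. If $\mathcal Y_{\ell,k}$ are orthonormal spherical harmonics, the discrepancy of $\mu=\sum w_i\delta_{x_i}$ is $\|\mu-P\|_K$, where
$$
\|u\|_K^2=\sum_{\ell,k}\widehat\psi_\ell\,|u(\mathcal Y_{\ell,k})|^2 .
$$
We say that $K$ has *exact smoothness* $\nu>0$ if all $\widehat\psi_\ell$ are positive and
$$
\widehat\psi_\ell\sim a\,\ell^{-2\beta}\quad\text{for some }a>0,\qquad\beta=\nu+\tfrac d2. \tag{1}
$$
Equivalently, the $d$-Schoenberg sequence of $K$ is positive and asymptotic to a multiple of $\ell^{-1-2\nu}$. Hubbert et al. (2022, Section 5) establish this for the chordal Matérn family and for the $\mathcal F$ family with parameter $\nu$.

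Throughout, $P$ has a positive $C^\infty$ density $p$ with respect to surface measure.

### 2.2 Periodic Rules

Let $\Gamma\subset\mathbb R^d$ be a lattice of covolume $V$, with dual $\Gamma^*$. A *periodic rule* is a signed measure
$$
\mu=\sum_{i=1}^N\sum_{z\in\Gamma}w_i\delta_{x_i+z},\qquad\sum_iw_i=V.
$$
Its node density is $\rho=N/V$. Its Fourier coefficients are $\widehat\mu(\xi)=V^{-1}\sum_iw_ie^{-2\pi\mathrm i\xi\cdot x_i}$ for $\xi\in\Gamma^*$, so that $\widehat\mu(0)=1$. Put
$$
E_\beta(\mu)=\rho^{2\beta/d}\sum_{\xi\in\Gamma^*\setminus\{0\}}|\widehat\mu(\xi)|^2|\xi|^{-2\beta}.
$$
This quantity is the same for the dilated rule $\mu^h$, which has nodes $h(x_i+z)$ and weights $h^dw_i$.

Let $Q=Q(d,\beta)$ be the infimum of $E_\beta$ over all periodic rules, and let $Q^+$ be the infimum over those with nonnegative weights.

A *lattice rule* has $N=1$, and hence $E_\beta\ge Q^+$. Giving the points of a lattice unequal real weights cannot help, since $\widehat\mu=1$ on the dual of that lattice whatever the weights.

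A lattice $\Lambda$ is *even* if all its squared lengths are even integers. We write $\det\Lambda$ for its Gram determinant, which is the square of its covolume.

### 2.3 Auxiliary Functions

We use the transform $\widehat F(x)=\int F(\xi)e^{-2\pi\mathrm i\xi\cdot x}\,\mathrm d\xi$. The Cohn–Elkies constant is
$$
\Delta_d=\inf\ 2^{-d}F(0)/\widehat F(0).
$$
The infimum runs over real, even, continuous, integrable $F$ with $\widehat F\ge0$, $\widehat F(0)>0$, and $F(\xi)\le0$ for $|\xi|\ge1$. Multiplication by a wide Gaussian shows that $F$ may be assumed to decay rapidly. We need four published facts.

**(A1)** If $j_{d/2}$ is the first positive zero of the Bessel function $J_{d/2}$, then
$$
\Delta_d\le\frac{j_{d/2}^{\,d}}{\Gamma(\frac d2+1)(16\pi)^{d/2}}
$$
(Cohn and Elkies, 2003, Proposition 6.1). Their Table 3 gives numerical bounds for $d\le36$, some of which are reproduced in Appendix B.

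**(A2)** If $\kappa_d$ is the volume of the unit ball, then $\kappa_d\Delta_d\le2^{-(0.599+o(1))d}$ (Kabatiansky and Levenshtein, 1978; Cohn and Zhao, 2014).

**(A3)** $\Delta_8=1/16$ and $\Delta_{24}=1$ (Viazovska, 2017; Cohn et al., 2017).

**(A4)** For each Gaussian $g(x)=e^{-\pi t|x|^2}$ on $\mathbb R^8$ there is a radial Schwartz function $f\le g$ with $\widehat f\ge0$ and
$$
\widehat f(0)-f(0)=\sum_{x\in E_8\setminus\{0\}}g(x)
$$
(Cohn et al., 2022).

## 3 From Hyperspheres to Periodic Rules

When $n$ is large, a rule sees only the local geometry of the sphere and the tail (1) of the kernel. The next result makes this precise. Its proof is a localisation argument of the kind used by Zador (1982) and by Buttazzo, Santambrogio and Varchon (2006). Stein (1995) computed the corresponding upper bound for planar lattices.

**Proposition 3.1.** *Let $K$ satisfy (1). Put $r=2d/(2\beta+d)$ and $A=a(2\pi)^{-2\beta}\big(\int p^r\big)^{2/r}$. Then*
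$$
\limsup_{n\to\infty}n^{2\beta/d}D_n^2\le AQ,\qquad\liminf_{n\to\infty}n^{2\beta/d}(D_n^+)^2\ge AQ^+ .
$$

*Proof.* See Appendix A. ∎

> **Consequence.** The constant $A$ is the same in both bounds. Hence, if $Q<\gamma^{-2\beta/d}Q^+$, then
> $$
> \limsup_{n\to\infty}\frac{D_n}{D_n^+}<\gamma^{-\beta/d},\qquad D_n<D^+_{\lceil\gamma n\rceil}\ \text{ for all large }n. \tag{2}
> $$

## 4 Quantifying the Effect of Signs

### 4.1 Nonnegative weights

Rules with nonnegative weights obey the same linear programming bounds as sphere packings. The following proof is that of Cohn and Elkies (2003) and Cohn and Kumar (2007), with weights inserted.

**Proposition 4.1.** *Let $\beta>d/2$.*

1. *For every $\varepsilon>0$, $\ Q^+\ge\varepsilon\big((1+\varepsilon)2^d\Delta_d\big)^{-2\beta/d}$.*
2. *If $d=8$, then $Q^+\ge\sum_{\xi\in E_8\setminus\{0\}}|\xi|^{-2\beta}\ge240\cdot2^{-\beta}$.*

*Proof.* Let $\mu$ have nonnegative weights. Let $F$ be even, continuous and rapidly decaying, with $\widehat F\ge0$. Then $\widehat F$ is integrable and $F\le F(0)$.

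The continuous function $T(x)=\sum_{\xi\in\Gamma^*}F(\xi)e^{2\pi\mathrm i\xi\cdot x}$ equals $V\sum_{z\in\Gamma}\widehat F(x+z)$ almost everywhere. Thus $T\ge0$ and $T(0)\ge V\widehat F(0)$. Dropping the terms with $i\ne j$ and using $\sum w_i^2\ge V^2/N$ gives
$$
\sum_{\xi\in\Gamma^*}F(\xi)|\widehat\mu(\xi)|^2=\frac1{V^2}\sum_{i,j}w_iw_jT(x_i-x_j)\ge\frac{T(0)}N\ge\frac{\widehat F(0)}\rho. \tag{3}
$$

For statement 1, take $F$ as in the definition of $\Delta_d$. Dilate $\mu$ so that $\widehat F(0)/\rho=(1+\varepsilon)F(0)$. By (3),
$$
\sum_{0<|\xi|<1}|\widehat\mu(\xi)|^2\ge\varepsilon .
$$
Hence $E_\beta(\mu)\ge\varepsilon\rho^{2\beta/d}$, and we optimise over $F$.

For statement 2, dilate so that $\rho=1$, and apply (3) to $F=\widehat g-\widehat f$ from (A4). Since $\widehat f\ge0$,
$$
\sum_{\xi\in\Gamma^*}\widehat g(\xi)|\widehat\mu(\xi)|^2\ge1-f(0)+\widehat f(0)=\sum_{x\in E_8}g(x)=\sum_{\xi\in E_8}\widehat g(\xi).
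$$
Cancel the terms with $\xi=0$, and write $|\xi|^{-2\beta}$ as a positive mixture of Gaussians. Finally, $E_8$ has $240$ vectors of squared length $2$. ∎

### 4.2 Real weights

For large $\beta$, the quantity $E_\beta$ is dominated by the shortest nonzero frequencies at which $\widehat\mu$ does not vanish. An even lattice has many short vectors, but they lie on few spheres. A polynomial of low degree in $|\xi|^2$ therefore removes all of them. Such a polynomial is the symbol of a polynomial in the Laplacian, and this operator can be approximated with few nodes.

Identify $\mathbb R^d$ with the hyperplane of $\mathbb R^{d+1}$ on which the coordinates sum to zero. Let $v_0,\dots,v_d$ be the projections of the standard basis vectors. They form a regular simplex, and
$$
\sum_jv_j=0,\qquad\sum_j(v_j\cdot\xi)^2=|\xi|^2\quad(\xi\in\mathbb R^d). \tag{4}
$$

> **The Cluster Rule.** Let $k_0$ and $m$ be positive integers, and let $\Lambda$ be an even lattice whose nonzero vectors have squared length at least $2k_0$. For $s>0$, put
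> $$
> \tau_s(\xi)=\frac1{2\pi^2s^2}\sum_{j=0}^d\big(1-e^{-2\pi\mathrm is\,v_j\cdot\xi}\big),\qquad\varphi_s(\xi)=\prod_{k=k_0}^{k_0+m-1}\Big(1-\frac{\tau_s(\xi)}{2k}\Big).
> $$
> The cluster rule $\mu_s$ is the $\Lambda^*$-periodic rule with Fourier coefficients $\varphi_s(\xi)$, $\xi\in\Lambda$.

**Proposition 4.2.** *Define*
$$
R^2=2(k_0+m),\qquad\eta(\Lambda,m)=\frac{(R/2)^d}{\binom{d+m+1}{m}\sqrt{\det\Lambda}},\qquad\varphi(\xi)=\prod_{k=k_0}^{k_0+m-1}\Big(1-\frac{|\xi|^2}{2k}\Big).
$$
*If $\beta>2m+d/2$, then*
$$
Q\le S(\beta)\,\big(2^d\eta(\Lambda,m)\big)^{-2\beta/d},\qquad S(\beta)=\sum_{\xi\in\Lambda,\ |\xi|\ge R}\varphi(\xi)^2\Big(\frac R{|\xi|}\Big)^{2\beta}.
$$
*The sum $S(\beta)$ is finite and nonincreasing in $\beta$.*

*Proof.* Expand the product defining $\varphi_s$. The result is a linear combination, with real coefficients, of the functions $e^{-2\pi\mathrm i\xi\cdot x}$ with
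$$
x=s\sum_jn_jv_j,\qquad n_j\in\mathbb N_0,\quad\sum_jn_j\le m.
$$
There are at most $N=\binom{d+m+1}m$ such points, and $\varphi_s(0)=1$. Since $\Lambda^*$ has covolume $(\det\Lambda)^{-1/2}$, the measure $\mu_s$ is a periodic rule with
$$
\rho\le N\sqrt{\det\Lambda}=\frac{R^d}{2^d\eta(\Lambda,m)} .
$$

Put $y_j=2\pi s\,v_j\cdot\xi$. By (4),
$$
\tau_s(\xi)=\frac1{2\pi^2s^2}\sum_j\big(1-\mathrm iy_j-e^{-\mathrm iy_j}\big).
$$
Each summand has modulus at most $y_j^2/2$ and equals $y_j^2/2+O(|y_j|^3)$. Hence $|\tau_s(\xi)|\le|\xi|^2$, and $\tau_s(\xi)\to|\xi|^2$ as $s\to0$.

It follows that $\varphi_s\to\varphi$ pointwise, with $|\varphi_s(\xi)|\le(1+|\xi|^2)^m$. Since $2\beta-4m>d$, dominated convergence gives
$$
\sum_{\xi\in\Lambda\setminus\{0\}}|\varphi_s(\xi)|^2|\xi|^{-2\beta}\longrightarrow\sum_{\xi\in\Lambda\setminus\{0\}}\varphi(\xi)^2|\xi|^{-2\beta}.
$$
Because $\Lambda$ is even, $\varphi$ vanishes at all its nonzero vectors of length less than $R$. The limit is therefore $R^{-2\beta}S(\beta)$. Multiplying by $\rho^{2\beta/d}$ proves the bound. ∎

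The simplest case is $\Lambda=E_8$ with $m=1$. Each lattice point is replaced by ten nodes, a small simplex and its centre. In the limit $s\to0$, the shortest aliased frequency moves from $\sqrt2$ to $2$. To achieve this by refining the lattice, one needs $(\sqrt2)^8=16$ times as many nodes.

The ingredients have precedents. Kress (1972) used derivative values to raise the trigonometric degree of the trapezoidal rule. Products over the admissible distances are the basis of the polynomial method of Frankl and Wilson (1981). In graph theory, Haemers (1979) showed that a rank bound can improve on a positivity bound. The point here is that $m$ shells of frequencies can be removed with only $\binom{d+m+1}m$ function values per lattice point, which is often fewer than Proposition 4.1 permits to any nonnegative rule.

## 5 Parameterised Families and Optimal Weights

Both theorems below apply to the Matérn and $\mathcal F$ families.

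### 5.1 Large numbers of nodes

**Theorem 5.1.** *Let $d\in\{7,8,9\}$ or $d\ge14$. There are $\gamma_d>1$ and $\nu_d<\infty$ with the following property. For every kernel of exact smoothness $\nu\ge\nu_d$ and every smooth positive target density,*
$$
\limsup_{n\to\infty}\frac{D_n}{D_n^+}<\gamma_d^{-\beta/d},\qquad D_n<D^+_{\lceil\gamma_dn\rceil}\ \text{ for all large }n .
$$
*Furthermore:*

1. *There is an absolute constant $C$ such that, for $d\ge C$, one may take $\gamma_d=(5/4)^d$ and $\nu_d=Cd$.*
2. *One may take $\gamma_{24}=23$, and any $\gamma_8\in(1,8/5)$.*
3. *If $d=8$ and $\nu\ge15$, then $\limsup_nD_n/D_n^+\le3.01\,(5/8)^{\beta/8}<1$.*

*In each case $Q<Q^+$, so some periodic rule is strictly better than every lattice rule.*

*Proof.* Propositions 4.1 and 4.2 give
$$
\frac Q{Q^+}\le\frac{S(\beta)}\varepsilon\left(\frac{(1+\varepsilon)\Delta_d}{\eta(\Lambda,m)}\right)^{2\beta/d}. \tag{5}
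$$
Suppose that $1<\gamma<\eta(\Lambda,m)/\Delta_d$, and choose $\varepsilon$ so that $(1+\varepsilon)\gamma<\eta(\Lambda,m)/\Delta_d$. Since $S$ is nonincreasing, (5) yields $Q<\gamma^{-2\beta/d}Q^+$ for all large $\beta$. Then (2) applies.

It remains to find $\Lambda$ and $m$ with $\eta(\Lambda,m)>\Delta_d$ in each of the stated dimensions, and to verify statements 1–3. This is done in Appendix B. ∎

### 5.2 Sharp configurations

A finite set $\mathcal C\subset\mathbb S^d$ is *sharp* if exactly $q$ inner products occur between its distinct points and it is a spherical $(2q-1)$-design. Examples are simplices, cross polytopes, the icosahedron, the $240$ roots of $E_8$ and the $196560$ minimal vectors of the Leech lattice.

Consider nonzero kernels $K(x,y)=f(x\cdot y)$ with
$$
f(t)=\sum_{k\ge0}c_k\Big(\frac{1+t}2\Big)^k,\qquad c_k\ge0,\quad\sum_kc_k<\infty. \tag{6}
$$
The chordal Matérn kernels have this form, being mixtures of the functions $e^{-s(2-2t)}$, $s>0$. So do the $\mathcal F$ kernels: by Euler's integral, ${}_2F_1(\tau,\alpha;\alpha+\nu+\tau;t)$ is a mixture of the functions $(1-ut)^{-\tau}$, $0<u<1$.

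**Theorem 5.2.** *Let $P$ be uniform, let $K$ satisfy (6), and let $\mathcal C$ be a sharp configuration of $n$ points. Put*
$$
b=\iint K\,\mathrm dP\,\mathrm dP,\qquad\mathcal E=n^{-2}\sum_{x,y\in\mathcal C}K(x,y).
$$
*Then the rule with nodes $\mathcal C$ and equal weights $b/(n\mathcal E)$ is optimal among all rules with $n$ nodes and real weights, and*
$$
D_n^2=(D_n^+)^2=b-b^2/\mathcal E .
$$

*Proof.* See Appendix C. ∎

## 6 Discussion

For smooth Sobolev kernels in all but finitely many dimensions, optimal kernel cubature is a different problem from energy minimisation. No placement of the nodes allows quasi-Monte Carlo, herding or importance weighting to match it.

The rules constructed here use function values only, since a fixed small $s$ already gives the strict inequalities. With the construction fixed, $\sum_i|w_i|$ stays bounded as $n\to\infty$. That bound may be large, and we make no claim about performance with noisy data.

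The value of $Q$ in the range of Theorem 5.1 is not determined. The theorem also says nothing about low smoothness, or about $2\le d\le6$ and $10\le d\le13$. In particular, Stein's planar conjecture is untouched: on the triangular lattice, a cluster of four nodes removes the first shell, but a refinement with three times as many nodes does the same.

## Appendix A. Proof of Proposition 3.1

### A.1 Localisation

Let $M$ be a closed Riemannian $d$-manifold or $\mathbb R^d$. Write $\|u\|_M^2=\langle(1-\nabla^2)^{-\beta}u,u\rangle$ for the squared norm of $W_2^{-\beta}(M)$. This space contains all finite signed measures. Functions are identified with measures through the volume element.

Call a sequence *null* if it tends weakly to zero in this space. By (1), the norms $\|\cdot\|_K$ and $\|\cdot\|_{\mathbb S^d}$ are equivalent, and
$$
\|u_n\|_K^2=a\|u_n\|^2_{\mathbb S^d}+o(1)\quad\text{for every null sequence.} \tag{7}
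$$

**Lemma A.1.** *Let $(u_n)$ and $(u_n')$ be null sequences on a closed manifold $M$.*

1. *If finitely many smooth real functions satisfy $\sum_j\chi_j^2\le c$, then $\sum_j\|\chi_ju_n\|_M^2\le c\|u_n\|_M^2+o(1)$.*
2. *If $u_n$ and $u_n'$ are supported in fixed disjoint compact sets, their inner product tends to zero.*
3. *Let $\Phi$ be a chart into $\mathbb R^d$ or a flat torus that changes the lengths of tangent vectors by factors in $[L^{-1},L]$. If the $u_n$ are supported in a fixed compact subset of its domain, then $\|\Phi_*u_n\|^2$ and $\|u_n\|_M^2$ agree within a factor $L^{2\beta+d}$, up to $o(1)$.*

*Proof.* The operator $(1-\nabla^2)^{-\beta}$ is a classical pseudodifferential operator of order $-2\beta$ (Seeley, 1967). Acting on measures, in coordinates with metric $g$, it has principal symbol $(\det g)^{-1/2}|\xi|_g^{-2\beta}$.

Operators of lower order are compact from $W_2^{-\beta}$ to $W_2^\beta$, so they contribute $o(1)$ on null sequences. By Gårding's inequality, any operator $B$ of order $-2\beta$ with nonnegative principal symbol therefore satisfies $\liminf\operatorname{Re}\langle Bu_n,u_n\rangle\ge0$. Statements 1 and 3 follow by comparing principal symbols. Statement 2 holds because the kernel of $(1-\nabla^2)^{-\beta}$ is smooth off the diagonal. ∎

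**Lemma A.2.** *Let $\mu$ be a periodic rule with $\rho=1$, and let $f\in C_c^\infty(\mathbb R^d)$ be real. As $h\to0$, the family $h^{-\beta}f(\mu^h-1)$ is null, and its squared norm tends to $(2\pi)^{-2\beta}E_\beta(\mu)\int f^2$.*

*Proof.* The squared norm is $\sum_{\xi,\xi'\ne0}\widehat\mu(\xi)\overline{\widehat\mu(\xi')}\,G_h(\xi,\xi')$, where
$$
G_h(\xi,\xi')=h^{-2\beta}\int\widehat f(y-\xi/h)\,\overline{\widehat f(y-\xi'/h)}\,(1+|2\pi y|^2)^{-\beta}\,\mathrm dy .
$$
Peetre's inequality and the rapid decay of $\widehat f$ give
$$
|G_h(\xi,\xi')|\le C|\xi|^{-\beta}|\xi'|^{-\beta}(1+|\xi-\xi'|/h)^{-d-1}.
$$
For $h\le1$ this provides a summable majorant, because $\widehat\mu$ is bounded and $2\beta>d$. The off-diagonal terms tend to zero, and $G_h(\xi,\xi)\to|2\pi\xi|^{-2\beta}\int f^2$. The pairing of the family with a test function decays faster than any power of $h$, which proves weak convergence. ∎

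Apply this lemma to the lattice rule $\mathbb Z^d$ in each chart of a fixed finite atlas, using a partition of unity. We obtain *filler rules*: for closed $M$ and smooth $f\ge0$, there are nonnegative rules $\lambda_N$ with at most $N$ nodes such that
$$
N^{\beta/d}(\lambda_N-f)\ \text{is null},\qquad\limsup_NN^{\beta/d}\|\lambda_N-f\|_M\le C_M\|f\|_{L_2}. \tag{8}
$$
The constant $C_M$ does not depend on $f$.

Now fix $\varepsilon>0$. Choose disjoint open sets $U_1,\dots,U_J\subset\mathbb S^d$ with charts $\Phi_j$ onto open cubes of volumes $V_j$, each with $L\le1+\varepsilon$. Take them so small that the density $q_j$ of $(\Phi_j)_*P$ is within a factor $1+\varepsilon$ of a constant $p_j$. The uncovered part of the sphere can be given arbitrarily small area. Thus
$$
Z:=\sum_jp_j^rV_j\to\int p^r\quad\text{as }\varepsilon\to0 .
$$
Let $\chi_j\in C_c^\infty(U_j)$ satisfy $0\le\chi_j\le1$. We identify each $U_j$ with its cube.

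Hölder's inequality gives, for positive numbers $\alpha_j$,
$$
\sum_jp_j^2V_j^{1+2\beta/d}\alpha_j^{-2\beta/d}\ge Z^{2/r}\Big(\sum_j\alpha_j\Big)^{-2\beta/d}, \tag{9}
$$
with equality for $\alpha_j=p_j^rV_j/Z$.

### A.2 The upper bound

Let $\mu$ be a periodic rule with $\rho=1$. Put $\alpha_j=p_j^rV_j/Z$ and $h_j=(V_j/(\alpha_jn))^{1/d}$. On $U_j$ use the rule $\chi_jq_j\mu^{h_j}$. Add a filler rule with $\lfloor\varepsilon n\rfloor$ nodes for the function $(1-\sum_j\chi_j)p$. The resulting rule $\mu_n$ has at most $(1+\varepsilon+o(1))n$ nodes.

By (8), we can choose the $U_j$ and $\chi_j$ so that the filler error is at most $\varepsilon n^{-\beta/d}$ for large $n$. By (7), Lemmas A.1 and A.2, and equality in (9), the other pieces together have squared error at most
$$
\big(1+O(\varepsilon)+o(1)\big)\,a(2\pi)^{-2\beta}E_\beta(\mu)\,Z^{2/r}\,n^{-2\beta/d}.
$$
Since $D_n$ is nonincreasing, letting $\varepsilon\to0$ gives $\limsup n^{2\beta/d}D_n^2\le AE_\beta(\mu)$. Take the infimum over $\mu$.

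### A.3 The lower bound

Let $\mu_n$ be nonnegative rules with at most $n$ nodes, and put $u_n=n^{\beta/d}(\mu_n-P)$. Suppose that $\|u_n\|_K^2\to B<\infty$ along a subsequence. We must show that $B\ge AQ^+$.

Passing to a further subsequence, assume that $u_n$ converges weakly to $u$, and that $U_j$ contains $(\alpha_j'+o(1))n$ nodes. The sequence $y_n=u_n-u$ is null. By (7) and Lemma A.1,
$$
B\ge a\limsup\|y_n\|_{\mathbb S^d}^2\ge a\limsup\sum_j\|\chi_jy_n\|_{\mathbb S^d}^2 . \tag{10}
$$

Fix $j$, and identify opposite faces of its cube to form a flat torus $\mathbb T$. On $\mathbb T$ define
$$
\mu_n'=(\chi_j/q_j)\mu_n+\lambda_{\lfloor\varepsilon n/J\rfloor},
$$
where $\lambda$ is a filler rule for $1-\chi_j$. This rule is nonnegative. It has at most $(\alpha_j+o(1))n$ nodes, where $\alpha_j=\alpha_j'+\varepsilon/J$. Moreover,
$$
n^{\beta/d}(\mu_n'-1)=z+z_n,\qquad z=(\chi_j/q_j)u ,
$$
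where the null sequence $z_n$ is the sum of $(\chi_j/q_j)y_n$ and the rescaled filler error.

To remove $z$, take a smooth real function $g$ on $\mathbb T$ and put $\mu_n''=(1-n^{-\beta/d}g)\mu_n'$. This rule is nonnegative for large $n$. Since $\mu_n'\to1$ in norm,
$$
n^{\beta/d}(\mu_n''-1)=z_n+(z-g)+o(1).
$$
The mean of $\mu_n''$ tends to $1$. After division by that mean, $\mu_n''$ is a nonnegative periodic rule.

Consider the seminorm $|w|^2=V_j\sum_{\xi\ne0}|\widehat w(\xi)|^2|2\pi\xi|^{-2\beta}$. It is continuous on $W_2^{-\beta}(\mathbb T)$, and it agrees with $\|\cdot\|_{\mathbb T}$ up to $o(1)$ on null sequences. The definition of $Q^+$ gives
$$
\liminf|z_n+z-g|^2\ge(2\pi)^{-2\beta}Q^+V_j^{1+2\beta/d}\alpha_j^{-2\beta/d}.
$$
Letting $g\to z$, we obtain the same bound for $\liminf\|z_n\|_{\mathbb T}^2$.

On the other hand, Lemma A.1 and (8) give
$$
\|z_n\|_{\mathbb T}\le(1+O(\varepsilon))\,p_j^{-1}\|\chi_jy_n\|_{\mathbb S^d}+C_{\mathbb T}(J/\varepsilon)^{\beta/d}\|1-\chi_j\|_{L_2(\mathbb T)}+o(1).
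$$
Multiply by $p_j$, square, sum over $j$, and use (10). Then let each $\chi_j$ increase to $1$ on $U_j$, which removes the filler terms. Since $\sum_j\alpha_j\le1+\varepsilon$, inequality (9) yields
$$
(1+O(\varepsilon))B\ge a(2\pi)^{-2\beta}Q^+Z^{2/r}.
$$
Letting $\varepsilon\to0$ completes the proof. ∎

**Remark (Stein discrepancies).** Let $\mathcal L=\nabla^2+\nabla\log p\cdot\nabla$, and let $K$ have exact smoothness $\nu+2$. For weights summing to one, the Stein discrepancy of Barp et al. (2022) is $\|\mathcal L^*(\mu-P)\|_K$.

The operator $\mathcal L^*$ is elliptic, has the principal symbol of $\nabla^2$, and has null space spanned by $P$. Hence the seminorm $\|\mathcal L^*u\|_K$ satisfies (7), and it is equivalent to $\|u\|_{\mathbb S^d}$ on distributions of mass zero. The rules of A.2 have mass $1+o(n^{-\beta/d})$, so they can be normalised at no asymptotic cost. Proposition 3.1 and Theorem 5.1 therefore hold for this discrepancy as well.

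## Appendix B. Completion of the Proof of Theorem 5.1

Let $\Lambda_d$ be the orthogonal sum of copies of $E_8$ with one of $\{0\},A_1,A_2,A_3,D_4,D_5,E_6,E_7$, according to the residue of $d$ modulo $8$. This lattice is even, with determinant $1,2,3,4,4,4,3,2$ respectively (Conway and Sloane, 1999). With $k_0=1$,
$$
\eta(\Lambda_d,m)=\frac{((m+1)/2)^{d/2}}{\binom{d+m+1}m\sqrt{\det\Lambda_d}} .
$$

### B.1 Dimensions up to 23

The table shows that $\eta(\Lambda_d,m)>\Delta_d$. The values of $\eta$ are rounded down. The bounds on $\Delta_d$ are those of Cohn and Elkies (2003, Table 3), rounded up.

| $d$ | $m$ | $\binom{d+m+1}m$ | $\det\Lambda_d$ | $\eta\ge$ | $\Delta_d\le$ |
|---|---|---|---|---|---|
| 7 | 1 | 9 | 2 | 0.078 | 0.070 |
| 8 | 1 | 10 | 1 | 0.100 | 0.063 |
| 9 | 1 | 11 | 2 | 0.064 | 0.060 |
| 14 | 5 | 15504 | 3 | 0.081 | 0.078 |
| 15 | 5 | 20349 | 2 | 0.131 | 0.091 |
| 16 | 5 | 26334 | 1 | 0.249 | 0.11 |
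| 17 | 5 | 33649 | 2 | 0.238 | 0.14 |
| 18 | 5 | 42504 | 3 | 0.267 | 0.17 |
| 19 | 5 | 53130 | 4 | 0.320 | 0.22 |
| 20 | 5 | 65780 | 4 | 0.448 | 0.28 |
| 21 | 5 | 80730 | 4 | 0.633 | 0.38 |
| 22 | 5 | 98280 | 3 | 1.040 | 0.52 |
| 23 | 5 | 118755 | 2 | 1.826 | 0.72 |

### B.2 Dimensions from 24 onwards

Put $x=d/2$, $m+1=\lceil d/3\rceil=cd$, and $H(c)=(1+c)^{1+c}c^{-c}$. Then $1/3\le c\le13/36$. Stirling's bounds give
$$
\binom{d+m+1}m\le c\binom{d+cd}{cd}\le\sqrt{\frac{c(1+c)}{2\pi d}}\,H(c)^d,\qquad\Gamma(x+1)\ge\sqrt{\pi d}\,(x/e)^x .
$$
By Qu and Wong (1999), $j_x\le\theta x$, where
$$
\theta=1+1.856\,t+1.034\,t^2,\qquad t=x^{-2/3}.
$$
Using (A1) and $\det\Lambda_d\le4$, we obtain
$$
\frac{\eta(\Lambda_d,m)}{\Delta_d}\ge\frac{\pi d}{\sqrt{2c(1+c)}}\left(\frac{\sqrt{16\pi c/e}}{\theta\,H(c)}\right)^d .
$$
On the stated range, $2c(1+c)<1$ and $c\log(1+1/c)<1/2$. The second inequality shows that $\sqrt{16\pi c/e}/H(c)$ is increasing there. Its value at $c=1/3$ exceeds $1.173$. Thus
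$$
\eta(\Lambda_d,m)/\Delta_d\ge\pi d\,e^{-2h(x)},\qquad h(x)=x\log(\theta/1.173).
$$
For $x\ge12$ we have $t<0.191$, $\log\theta\le1.856\,t$, and $(1.856+2.068\,t)/\theta\ge1.6$. Hence
$$
h'(x)=\log\theta-\frac{2t}3\cdot\frac{1.856+2.068\,t}\theta-\log1.173\le0.79\,t-0.159<0 .
$$
Since $h(12)<2.06$, we conclude that $\eta(\Lambda_d,m)/\Delta_d\ge24\pi e^{-4.12}>1.2$ for every $d\ge24$.

### B.3 Statement 1

We first choose a lattice without short vectors, by the averaging argument of Conway and Thompson (see Conway and Sloane, 1999). Let $k_0=\lceil0.029\,d\rceil$, $d'=8\lfloor d/8\rfloor$ and $x=d'/2$.

By Siegel's formula (Serre, 1973, Chapter VII), a weighted average over even unimodular lattices in $\mathbb R^{d'}$ of the number of vectors of squared length $2k$ equals
$$
\frac{(2\pi)^x\sigma_{x-1}(k)}{\Gamma(x)\zeta(x)}\le\frac{2(2\pi)^xk^{x-1}}{\Gamma(x)},
$$
where $\sigma_j(k)$ is the sum of the $j$th powers of the divisors of $k$. The sum over $k<k_0$ is at most $2(2\pi k_0)^x/\Gamma(x)$. This tends to zero because $4\pi e\cdot0.029<1$.

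For large $d$, one of these lattices therefore has no nonzero vector of squared length below $2k_0$. Let $\Lambda$ be its orthogonal sum with $\sqrt{2k_0}\,\mathbb Z^{d-d'}$. Then $\Lambda$ is even, has the same property, and satisfies $1\le\det\Lambda\le(2k_0)^7$.

Take $m=\lfloor d/3\rfloor$. Since $\kappa_d^{1/d}\sim\sqrt{2\pi e/d}$,
$$
\big(\kappa_d\,\eta(\Lambda,m)\big)^{1/d}\longrightarrow\frac{\sqrt{\pi e(0.029+1/3)}}{H(1/3)}>0.831 .
$$
As $2^{-0.599}<0.6603$, fact (A2) gives $\eta(\Lambda,m)/\Delta_d\ge1.258^d$ for large $d$.

Next we bound $S(\beta)$. We have $R^2/(2k_0)\le13$, so
$$
|\varphi(\xi)|\le13^m(|\xi|/R)^{2m}\quad\text{for }|\xi|\ge R .
$$
Comparison of volumes shows that $\Lambda$ has at most $(1+2\sqrt{13}\,y)^d\le(9y)^d$ vectors of length at most $yR$, for $y\ge1$. Summing over dyadic shells gives, for $\beta\ge2d$,
$$
S(\beta)\le13^{2m}\sum_{i\ge0}(9\cdot2^{i+1})^d\,2^{i(4m-2\beta)}\le C_1^d ,
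$$
with $C_1$ absolute.

Now (5), with $\varepsilon=1$, gives $Q/Q^+\le C_1^d\,1.255^{-2\beta}$ for large $d$. This is less than $(5/4)^{-2\beta}$ whenever $\beta\ge Cd$, for a suitable absolute constant $C$. Apply (2) with $\gamma=(5/4)^d$.

### B.4 Statements 2 and 3

We have $\eta(E_8,1)=1/10$. For the Leech lattice, $k_0=2$ and $m=5$ give
$$
\eta=(7/2)^{12}\Big/\binom{30}5>23.7 .
$$
Statement 2 follows from (A3).

The lattice $E_8$ has $240\,\sigma_3(k)$ vectors of squared length $2k$. Proposition 4.2 with $m=1$ and Proposition 4.1(2) give
$$
\frac Q{Q^+}\le\Big(\frac58\Big)^{\beta/4}\sum_{k\ge2}\sigma_3(k)(k-1)^2\Big(\frac2k\Big)^\beta .
$$
Let $\nu\ge15$, so that $\beta\ge19$. The term with $k=2$ equals $9$. The term with $k=3$ is at most $112(2/3)^{19}<0.051$. Since $\sigma_3(k)<1.21k^3$, the remaining terms sum to at most $1.21\cdot2^{19}\sum_{k\ge4}k^{-14}<0.003$.

The whole sum is thus less than $3.01^2$. Finally, $(8/5)^{19/8}>3.05$. Statement 3 follows from Proposition 3.1. ∎

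## Appendix C. Proof of Theorem 5.2

The step that requires positive weights in the argument of Cohn and Kumar is the deletion of off-diagonal terms, as in (3). We replace it by a rank inequality. For even $k$, the next lemma is a case of Vybíral's (2020) variant of the Schur product theorem.

**Lemma C.1.** *Let $G(x\cdot y)$ be a positive definite kernel on $\mathbb S^d$ with $G(1)=1$. For all $k\in\mathbb N_0$, nodes $x_1,\dots,x_n$ and real weights,*
$$
\sum_{i,j}w_iw_j\,G(x_i\cdot x_j)^2\Big(\frac{1+x_i\cdot x_j}2\Big)^k\ge\frac1n\Big(\sum_iw_i\Big)^2 .
$$

*Proof.* Choose unit vectors $g_i$ with $g_i\cdot g_j=G(x_i\cdot x_j)$. Choose real symmetric matrices $B_0,\dots,B_d$, of some size $2\ell$, that anticommute and square to the identity. Tensor products of the two real Pauli matrices provide such a family.

For $x\in\mathbb S^d$ with coordinates $x^{(j)}$, the matrix $\pi_x=\frac12\big(I+\sum_jx^{(j)}B_j\big)$ is an orthogonal projection of rank $\ell$, and
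$$
\operatorname{tr}(\pi_x\pi_y)=\ell\,\frac{1+x\cdot y}2 .
$$
The symmetric matrix $W=\sum_iw_i\,g_ig_i^\top\otimes\pi_{x_i}^{\otimes k}$ has rank at most $n\ell^k$ and trace $\ell^k\sum_iw_i$. Also, $\operatorname{tr}W^2$ is $\ell^k$ times the left-hand side of the lemma. Now use $(\operatorname{tr}W)^2\le\operatorname{rank}(W)\operatorname{tr}W^2$. ∎

Let $t_1,\dots,t_q$ be the inner products between distinct points of $\mathcal C$, and put
$$
G(t)=\prod_i\frac{t-t_i}{1-t_i}.
$$
Let $h$ be the polynomial of degree at most $2q-1$ that matches the value and first derivative of $f$ at each $t_i$.

Cohn and Kumar (2007, Section 6 and Proposition 2.2) prove that $G$ and $h$ are positive definite on $\mathbb S^d$, and that $(f-h)/G^2$ is absolutely monotonic on $[-1,1)$. This quotient is continuous at $1$. By Bernstein's theorem it therefore has an expansion of the form (6).

Let $h_0$ be the constant Gegenbauer coefficient of $h$, and let $\omega=\sum_iw_i$. Positive definiteness of $h-h_0$, together with Lemma C.1 applied term by term to $f-h$, gives
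$$
\sum_{i,j}w_iw_jf(x_i\cdot x_j)\ge\Big(h_0+\frac{f(1)-h(1)}n\Big)\omega^2 .
$$
Equality holds for equal weights on $\mathcal C$, because $\mathcal C$ is a $(2q-1)$-design and $f-h$ vanishes at each $t_i$. The bracket therefore equals $\mathcal E$.

Every rule with $n$ nodes thus has squared discrepancy at least $\mathcal E\omega^2-2b\omega+b$, with equality for equal weights on $\mathcal C$. The minimum over $\omega$ is $b-b^2/\mathcal E$, attained at $\omega=b/\mathcal E>0$. ∎

## References

Barp, A., Oates, C. J., Porcu, E. and Girolami, M. (2022). A Riemann–Stein kernel method. *Bernoulli* 28.

Borodachov, S., Boyvalenkov, P., Dragnev, P., Hardin, D., Saff, E. and Stoyanova, M. (2024). Bounds on energy and potentials of discrete measures on the sphere. arXiv:2412.07442.

Brauchart, J. S., Saff, E. B., Sloan, I. H. and Womersley, R. S. (2014). QMC designs: optimal order quasi Monte Carlo integration schemes on the sphere. *Math. Comp.* 83.

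Buttazzo, G., Santambrogio, F. and Varchon, N. (2006). Asymptotics of an optimal compliance-location problem. *ESAIM Control Optim. Calc. Var.* 12.

Cohn, H. and Elkies, N. (2003). New upper bounds on sphere packings I. *Ann. of Math.* 157.

Cohn, H. and Kumar, A. (2007). Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.* 20.

Cohn, H., Kumar, A., Miller, S. D., Radchenko, D. and Viazovska, M. (2017). The sphere packing problem in dimension 24. *Ann. of Math.* 185.

Cohn, H., Kumar, A., Miller, S. D., Radchenko, D. and Viazovska, M. (2022). Universal optimality of the $E_8$ and Leech lattices and interpolation formulas. *Ann. of Math.* 196.

Cohn, H. and Zhao, Y. (2014). Sphere packing bounds via spherical codes. *Duke Math. J.* 163.

Conway, J. H. and Sloane, N. J. A. (1999). *Sphere Packings, Lattices and Groups*, 3rd ed. Springer.

Dillon, T. (2025). Fixed-strength spherical designs. arXiv:2502.06002.

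Frankl, P. and Wilson, R. M. (1981). Intersection theorems with geometric consequences. *Combinatorica* 1.

Haemers, W. (1979). On some problems of Lovász concerning the Shannon capacity of a graph. *IEEE Trans. Inform. Theory* 25.

Hubbert, S., Porcu, E., Oates, C. J. and Girolami, M. (2022). Sobolev spaces, kernels and discrepancies over hyperspheres. arXiv preprint.

Kabatiansky, G. A. and Levenshtein, V. I. (1978). Bounds for packings on a sphere and in space. *Problems Inform. Transmission* 14.

Karvonen, T., Kanagawa, M. and Särkkä, S. (2019). On the positivity and magnitudes of Bayesian quadrature weights. *Stat. Comput.* 29.

Kress, R. (1972). On general Hermite trigonometric interpolation. *Numer. Math.* 20.

Neumayer, S., Schäfer, M. and Ullrich, T. (2026). Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.

Novak, E. and Woźniakowski, H. (2010). *Tractability of Multivariate Problems, Volume II*. European Mathematical Society.

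OpenAI (2026). Universal optimality of the triangular lattice. Preprint, github.com/openai/math.

Qu, C. K. and Wong, R. (1999). "Best possible" upper and lower bounds for the zeros of the Bessel function $J_\nu(x)$. *Trans. Amer. Math. Soc.* 351.

Seeley, R. T. (1967). Complex powers of an elliptic operator. *Proc. Sympos. Pure Math.* 10.

Serre, J.-P. (1973). *A Course in Arithmetic*. Springer.

Sobolev, S. L. and Vaskevich, V. L. (1997). *The Theory of Cubature Formulas*. Kluwer.

Stein, M. L. (1995). Locally lattice sampling designs for isotropic random fields. *Ann. Statist.* 23.

Viazovska, M. (2017). The sphere packing problem in dimension 8. *Ann. of Math.* 185.

Vybíral, J. (2020). A variant of Schur's product theorem and its applications. *Adv. Math.* 368.

Zador, P. (1982). Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inform. Theory* 28.
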